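\documentclass[a4paper,11pt,fleqn]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}
\usepackage[margin=2.6cm]{geometry}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{algorithm}[theorem]{Algorithm}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\ip}[1]{\langle#1\rangle}
\newcommand{\abs}[1]{\lvert#1\rvert}
\newcommand{\EE}{\mathsf E}
\newcommand{\PP}{\mathsf P}
\newcommand{\R}{\mathbb R}
\newcommand{\N}{\mathbb N}
\newcommand{\HH}{\mathsf H}
\newcommand{\GG}{\mathsf G}
\newcommand{\Id}{\mathsf{Id}}
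\newcommand{\ee}{\mathsf e}
\newcommand{\uu}{\mathsf u}
\newcommand{\vv}{\mathsf v}
\newcommand{\ww}{\mathsf w}
\newcommand{\one}{\mathbf 1}
\newcommand{\Past}{\mathfrak E}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\argmin}{argmin}

\begin{document}

\title{\sffamily Block-Coordinate Forward-Backward Algorithm with Dependent Sampling:\\
A Necessary and Sufficient Condition for Convergence}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
When its blocks are sampled independently, the block-coordinate forward-backward algorithm converges weakly almost surely on every solvable convex problem, with rate $o(1/n)$. We determine all stationary ergodic samplings for which this remains true. They are those whose selection probabilities, conditioned on the past, stay proportional to a fixed vector. If one block is updated at a time, only independent sampling qualifies. Necessity is shown on a single smooth convex function on a Hilbert space. It has a minimizer, but for every other sampling and all constant stepsizes, however small, the iterates tend to infinity almost surely and the values decay more slowly than $n^{-\alpha}$ for some $\alpha<1$. Weak convergence also fails for coercive functions. With the standard stepsizes, the worst-case rate is no better than $n^{-0.98}$ for random reshuffling, and no better than $n^{-4/\sqrt m}$ for a random walk on a ring with an even number $m>16$ of blocks. These bounds already hold in dimension $O(\log n)$.
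\end{abstract}

\section{Introduction and problem setting}

The theory of block-coordinate methods is most complete when the blocks are drawn afresh at every iteration \cite{Com15,LuX15,Nes12,Ric16,SV,Tap18}. Implementations often proceed differently. They sweep through a random permutation of the blocks, or they pass a token along the edges of a network \cite{Gur20,Lee19a,Sun20}. Every block is then still selected with a positive frequency, and it is natural to expect the same theory with different constants. We show that this expectation is false, and we identify the property of the sampling on which the theory depends.

Let $m\ge2$ and let $\HH=\bigoplus_{i=1}^m\HH_i$ be a direct sum of separable real Hilbert spaces. The problem is
\begin{equation}\label{eq:prob}
\underset{x\in\HH}{\text{minimize}}\ \ F(x)=f(x)+h(x),\qquad h(x)=\sum_{i=1}^m h_i(x_i),
\end{equation}
under the usual hypotheses:
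\begin{enumerate}[{\rm H1}]
\item $f\colon\HH\to\R$ is convex and differentiable;
\item each $h_i\colon\HH_i\to\left]-\infty,+\infty\right]$ is proper, convex, and lower semicontinuous.
\end{enumerate}
The blocks are chosen by a \emph{sampling}, by which we mean any process of the following kind:
\begin{enumerate}[{\rm H1},start=3]
\item $(\eps^n)_{n\in\mathbb Z}$ is stationary and ergodic, takes values in $\{0,1\}^m\setminus\{0\}$, and $p_i:=\PP(\eps^0_i=1)>0$ for every $i$.
\end{enumerate}
We write $\Past_n$ for the sigma-algebra generated by $(\eps^k)_{k\le n}$. A sampling is \emph{serial} if it selects exactly one block at each iteration.

\begin{algorithm}\label{algo}
Given stepsizes $\gamma=(\gamma_i)_{1\le i\le m}\in\R^m_{++}$ and a deterministic point $x^0\in\dom h$, set for $n=0,1,\dots$ and $i=1,\dots,m$
\begin{equation}
x_i^{n+1}=x_i^n+\eps_i^n\big(\prox_{\gamma_ih_i}(x_i^n-\gamma_i\nabla_if(x^n))-x_i^n\big).
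\end{equation}
\end{algorithm}

The stepsizes are normally chosen so that $\gamma_i<2/\nu_i$, where $\nu_i>0$ satisfy
\begin{enumerate}[label={\rm S}]
\item $(\forall\,x,v\in\HH)\quad f(x+\eps^0\odot v)\le f(x)+\ip{\nabla f(x),\eps^0\odot v}+\frac12\sum_{i=1}^m\nu_i\eps^0_i\norm{v_i}^2$\quad a.s.,
\end{enumerate}
with $\eps\odot v=(\eps_iv_i)_{1\le i\le m}$. If $\nabla f$ is $L$-Lipschitz continuous one can take $\nu_i=L$. For serial samplings one can take the block Lipschitz constants $\nu_i=L_i$.

Suppose that $F$ has a minimizer and that the $\eps^n$ are independent. Salzo and Villa \cite[Theorem~4.9]{SV} proved that $x^n$ then converges weakly almost surely to a minimizer and that $\EE[F(x^n)]-\min F=o(1/n)$. They also gave an $O(1/n)$ bound involving only the initial distance to the solutions and the initial gap. The distribution of $\eps^0$ is arbitrary in their theorem. The question here is how arbitrary the dependence between iterations can be. We call a sampling \emph{fair} if there is a real random variable $\pi$ such that
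\begin{equation}\label{eq:fair}
(\forall\,i\in\{1,\dots,m\})\qquad \PP(\eps^0_i=1\mid\Past_{-1})=\pi\,p_i\quad\text{a.s.}
\end{equation}
Thus the past may influence how many blocks are selected, and which ones are selected together, but it may not favor one block over another.

\begin{remark}\label{rmk:sampling}\
\begin{enumerate}[(i)]
\item A serial sampling is fair if and only if it is i.i.d. Indeed, summing \eqref{eq:fair} over $i$ gives $\pi=1$, so the conditional law of $\eps^0$ does not depend on the past.
\item H3 covers selections that are functions of a stationary irreducible Markov chain with finitely many states, periodic or not. Random reshuffling is of this type, the state being the current permutation and the position in it. Prescribing the initial state, or the initial position, amounts to conditioning on an event of positive probability. Hence the almost sure statements below also hold for such a start.
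\end{enumerate}
\end{remark}

\subsection{Main contributions and comparison to previous work}

We prove that fairness is necessary and sufficient.
\begin{itemize}
\item For fair samplings, almost sure weak convergence and the $o(1/n)$ rate hold (Theorem~\ref{thm:fair}).
\item There are one convex function $f$, with $1$-Lipschitz gradient and a minimizer, and one point $x^0$ with the following property. For \emph{every} sampling that is not fair and \emph{every} $\gamma\in\R^m_{++}$, there is $\alpha<1$ such that $\norm{x^n}\to+\infty$ and $n^\alpha(f(x^n)-\min f)\to+\infty$ almost surely (Theorem~\ref{thm:main}).
\item For every sampling that is not fair and every $\gamma$, there is a coercive smooth convex function on which the iterates almost surely have no weak limit (Theorem~\ref{thm:coercive}).
\item The exponent $\alpha$ is explicit for random reshuffling and for Markov chain samplings, and the lower bounds hold in dimension $O(\log n)$ (Section~\ref{sec:app}).
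\end{itemize}

These results relate to the literature as follows.
1) For independent sampling, bounds in terms of the initial distance are in \cite{LuX15,Tap18}, the $o(1/n)$ rate is in \cite{Lee19b,SV}, and convergence of the iterates is in \cite{Com15,SV}. Our sufficiency proof is a direct adaptation of \cite{SV}. The contribution is the \emph{converse}. It detects dependence of any order, so it also applies to serial samplings that are pairwise independent without being independent.
2) The $O(1/n)$ bounds for cyclic order \cite{Bec13} and for Markov chain sampling \cite{Sun20} involve the size of a sublevel set. Bounds in terms of the initial distance were investigated for cyclic order, by performance estimation, in \cite{Kam25}. Our results show that for samplings that are not fair the sublevel set assumption \emph{cannot be dropped}, and that it does not ensure convergence of the iterates.
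3) Known comparisons of selection rules mostly concern quadratics. There, cyclic order can lose a factor polynomial in the dimension \cite{SunYe}, while reshuffling matches or outperforms independent sampling on several classes \cite{Gur20,Kim25,Lee19a}; see also the recent preprint \cite{RP26}. We show that on general smooth convex functions reshuffling has a \emph{worse exponent} than independent sampling, for every $m\ge2$.
4) Several ingredients are classical. Moving an iterate along an orthonormal basis is familiar from counterexamples to strong convergence such as \cite{Hun04}. Smooth convex counterexamples for exact block minimization appear in \cite{Bol22}. Fej\'er-type arguments are known to require control of changes of metric \cite{Com13}. Representing functions of the past by linear filters and a nonlinear readout is an idea from systems theory \cite{Boy85}, and Lemma~\ref{lem:drift} uses standard contraction arguments \cite{Cha69,Elt90}.

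Section~\ref{sec:notation} collects background. Section~\ref{sec:drift} shows that any sampling that is not fair can be made to drift at an angle from the gradient. Section~\ref{sec:conv} turns this drift into divergence and proves the main theorems. Section~\ref{sec:app} treats specific samplings.

\section{Notation and background}\label{sec:notation}

\paragraph{Notation.}
We set $[m]=\{1,\dots,m\}$ and $\one=(1,\dots,1)\in\R^m$. The space $\GG=\ell^2(\N)$ has canonical basis $(\uu_k)_{k\in\N}$, and $\ee=(1,0)\in\R^2$. A function is \emph{$L$-smooth} if its gradient is $L$-Lipschitz continuous. It has \emph{block constants} $L_i$ if it is $L_i$-smooth in $x_i$ whenever the other blocks are fixed. A \emph{test function} is a smooth convex $f$ with $f\ge f(0)=0$. On test functions, Algorithm~\ref{algo} is run with $h=0$. The letter $C$ denotes positive constants that may change from line to line.

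\begin{fact}[Ergodic theorem]\label{f:erg}
Let $X^0$ be a bounded measurable function of the sampling and let $X^n$ be its shifts. Then, almost surely and in mean,
\[
\max_{0\le n_0\le n_1\le N}\Big\lvert\sum_{n=n_0}^{n_1-1}(X^n-\EE[X^0])\Big\rvert=o(N).
\]
Almost surely, each block is selected infinitely often in both time directions, and the longest interval in $[0,N]$ that misses some block has length $o(N)$.
\end{fact}

\begin{fact}[{Lusin--Souslin \cite[Theorem~15.1]{Kec95}}]\label{f:LS}
An injective Borel map between standard Borel spaces sends Borel sets to Borel sets.
\end{fact}

\begin{fact}[{\cite[Proposition~2.3]{Com15}}]\label{f:fejer}
Let $S\subset\HH$ be nonempty and closed, and let $x^n$ be $\Past_{n-1}$-measurable. Suppose that $\EE[\norm{x^{n+1}-z}^2\mid\Past_{n-1}]\le\norm{x^n-z}^2+\chi_n$ for every $z\in S$, where $\chi_n\ge0$ and $\sum_n\EE[\chi_n]<+\infty$. If almost surely all weak cluster points of $(x^n)$ lie in $S$, then $x^n$ converges weakly almost surely to an $S$-valued random variable.
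\end{fact}

We will use two elementary operations on test functions.

\begin{remark}\label{rmk:ops}\
\begin{enumerate}[(i)]
\item\label{ops:scale} \emph{Rescaling.} Let $\gamma'\in\R^m_{++}$. Running the algorithm with stepsizes $\gamma_i$ on the function $x\mapsto f((x_i/\sqrt{\gamma'_i})_i)$ is the same, after this change of variables, as running it on $f$ with stepsizes $\gamma_i/\gamma'_i$.
\item\label{ops:sum} \emph{Direct sums.} Let $(f_r)_{r\in\N}$ be $L$-smooth test functions with starting points $x^{0,r}$. Choose $\omega_r>0$ with $\sum_r\omega_r^2\norm{x^{0,r}}^2<+\infty$, and let the $i$-th block consist of the $i$-th blocks of all these problems. Then $f(x)=\sum_r\omega_r^2f_r(x_{(r)}/\omega_r)$ is an $L$-smooth test function, and it inherits any common block constants. Starting from $(\omega_rx^{0,r})_r$, the $r$-th component of the iterate is $\omega_r$ times the iterate for $f_r$.
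\end{enumerate}
Each block can also be enlarged to a copy of $\ell^2$ by adding variables that start at $0$ and enter $f$ through a small multiple of their squared norm.
\end{remark}

\section{Determining the drift}\label{sec:drift}

In this section $\gamma\in[1/2,1]^m$. We study a finite dimensional model made of pairs of variables that belong to different blocks. A constant force acts on the sum of each pair, and a convex potential holds its difference in place. The differences retain a fading memory of the sampling. If this memory is correlated with the next selection, the sums acquire a velocity that need not be parallel to the force.

\subsection{General estimates}

\begin{definition}\label{def:cell}
A \emph{cell of stiffness $\Lambda$} consists of pairs $(i_l,j_l)_{l\in[K]}$ of distinct blocks, numbers $\varrho>0$ and $\lambda\in[2\varrho,\Lambda-2\varrho]$, and a $C^2$ function $b\colon(\R^2)^K\to\R$. We require that $b$ and $\nabla b$ be bounded and that $q(\xi)=\frac\lambda2\norm\xi^2+b(\xi)$ satisfy everywhere
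\begin{equation}\label{eq:cell}
(\forall\,l\in[K])\qquad 2\varrho\,\Id\preceq\nabla^2_{ll}q\preceq(\Lambda-2\varrho)\Id,\qquad\sum_{l'\ne l}\norm{\nabla^2_{ll'}q}\le\varrho .
\end{equation}
We always assume $\Lambda\le1$, except that $\Lambda\le2$ is allowed for serial samplings.
\end{definition}

Note that \eqref{eq:cell} gives $\varrho\,\Id\preceq\nabla^2q\preceq(\Lambda-\varrho)\Id$. Put $x_l^+\in\R^2$ in block $i_l$ and $x_l^-\in\R^2$ in block $j_l$. Set $\xi_l=x_l^+-x_l^-$ and $z=\sum_l(x_l^++x_l^-)$, and define
\[
s_l^n=\gamma_{i_l}\eps^n_{i_l}+\gamma_{j_l}\eps^n_{j_l},\qquad d_l^n=\gamma_{i_l}\eps^n_{i_l}-\gamma_{j_l}\eps^n_{j_l}.
\]
On the function $\ip{\ee,z}+q(\xi)$, Algorithm~\ref{algo} reads
\begin{align}
\xi_l^{n+1}&=\xi_l^n-d_l^n\ee-s_l^n\nabla_lq(\xi^n),\label{eq:xi}\\
z^{n+1}&=z^n-v^n(\xi^n),\qquad v^n(\xi):=\sum_{l=1}^K\big(s_l^n\ee+d_l^n\nabla_lq(\xi)\big).\label{eq:vel}
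\end{align}
The pair $l$ is \emph{active} at time $n$ if $s_l^n\neq0$. In that case $1/2\le s_l^n\le2/\Lambda$. Moreover $\abs{d_l^n}\le s_l^n$ and $\abs{1-\lambda s_l^n}\le1-\varrho s_l^n$. Hence, for scalars or vectors $y,g$ and for $R'\ge0$,
\begin{equation}\label{eq:ball}
\norm g\le\varrho R'\quad\Rightarrow\quad\norm{(1-\lambda s_l^n)y+s_l^ng}-R'\le(1-\varrho s_l^n)(\norm y-R').
\end{equation}
Set $R=(1+\sup\norm{\nabla b})/\varrho$ and $\norm\xi_\infty=\max_l\norm{\xi_l}$. By \eqref{eq:ball}, the excess $(\norm{\xi^n_l}-R)_+$ never increases along \eqref{eq:xi}, and it shrinks by a factor at most $1-\varrho/2$ whenever $l$ is active. This remains true if $b$ is multiplied at each step by a number in $[0,1]$.

\begin{lemma}\label{lem:drift}
Fix a cell and a sampling. Then the following hold.
\begin{enumerate}[{\rm(i)}]
\item As $k\to-\infty$, the solution of \eqref{eq:xi} with $\xi^k=0$ converges almost surely to a stationary solution $(\Xi^n)_{n\in\mathbb Z}$. The variable $\Xi^n$ is $\Past_{n-1}$-measurable and $\norm{\Xi^n}_\infty\le R$.
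\item\label{drift:pert} If every step of \eqref{eq:xi} is perturbed by at most $\eta$ in each active component, then a solution changes by at most $2\eta/\varrho$ in $\norm\cdot_\infty$, at all times.
\item\label{drift:cont} The \emph{drift} $V(\gamma)=(V_1(\gamma),V_2(\gamma)):=\EE[v^0(\Xi^0)]$ is continuous in $\gamma$.
\item\label{drift:avg} There is a nondecreasing random sequence $E(N)$, with $E(N)=o(N)$ almost surely, such that for all $0\le n_0\le n_1\le N$ and every solution of \eqref{eq:xi} on $[n_0,n_1]$,
\[
\Big\lVert\sum_{n=n_0}^{n_1-1}\big(v^n(\xi^n)-V(\gamma)\big)\Big\rVert\le E(N)\,(1+\norm{\xi^{n_0}}_\infty).
\]
\end{enumerate}
\end{lemma}
\begin{proof}
In the $l$-th block row of the Jacobian of \eqref{eq:xi}, the diagonal block has norm at most $1-2\varrho s_l^n$, and the other norms sum to at most $\varrho s_l^n$. So if two solutions are at distance $D$ in $\norm\cdot_\infty$, one step brings their active components within $(1-\varrho/2)D$ and leaves the others unchanged. The distance never increases, and it shrinks by a factor at most $1-\varrho/2$ over each interval in which all blocks are selected. With Fact~\ref{f:erg} and \eqref{eq:ball}, this gives (i).

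In (ii) the distance after one step is at most $\max\{D,(1-\varrho/2)D+\eta\}$, so it stays below $2\eta/\varrho$. On the ball $\norm\xi_\infty\le R$, replacing $\gamma$ by $\gamma'$ is such a perturbation with $\eta\le C\norm{\gamma-\gamma'}$. This gives (iii).

For (iv), apply Fact~\ref{f:erg} to $v^n(\Xi^n)$. The maps $v^n$ are uniformly Lipschitz continuous. If every $\ell(N)$ consecutive steps in $[0,N]$ select all blocks, then
\[
\sum_{n=n_0}^{n_1-1}\norm{\xi^n-\Xi^n}_\infty\le\frac{2\ell(N)}{\varrho}\,(R+\norm{\xi^{n_0}}_\infty),
\]
and one can take $\ell(N)=o(N)$.
\end{proof}

\subsection{Samplings that are not fair}

From now until the end of the section, $\gamma=\one$. For a pair $(i,j)$, with $s^n=\eps_i^n+\eps_j^n$ and $d^n=\eps_i^n-\eps_j^n$, consider the linear filter
\begin{equation}\label{eq:filter}
Y^n_{ij}(\lambda)=-\sum_{k\ge1}d^{n-k}\prod_{r=1}^{k-1}(1-\lambda s^{n-r}),\qquad Y_{ij}^{n+1}(\lambda)=(1-\lambda s^n)Y_{ij}^n(\lambda)-d^n .
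\end{equation}
Suppose that $\lambda\in\mathbb C$ and $\abs{\lambda-1/2}<1/2$, or that the sampling is serial and $0<\lambda<2$. Then the $k$-th nonzero term of the series has modulus at most $\abs{1-\lambda}^{k-1}$. Hence $\abs{Y^n_{ij}(\lambda)}\le1/(1-\abs{1-\lambda})$, and $Y^n_{ij}$ is analytic on the disc $\abs{\lambda-1/2}<1/2$.

\begin{lemma}\label{lem:decode}
Let $0<\Lambda\le1$. The variables $Y^0_{ij}(\lambda)$, with $i\ne j$ and $\lambda\in[\Lambda/4,\Lambda/2]$ rational, generate $\Past_{-1}$ up to null sets.
\end{lemma}
\begin{proof}
The pasts $(\eps^k)_{k<0}$ in which every block occurs infinitely often form a Borel set of full measure. By Fact~\ref{f:LS}, it suffices to show that the given variables determine the past on this set. By analyticity they determine the functions $Y^0_{ij}$, and in particular the values $Y^0_{ij}(1/2)$.

Look backward from time $0$ until $i$ and $j$ are selected together, if this ever happens. Let $o_0,o_1,\ldots\in\{-1,1\}$ be the nonzero values of $d^n$ met on the way. Then $Y^0_{ij}(1/2)=-\sum_k2^{-k}o_k$. A nonempty sum of this form has the sign of its first term, unless it is infinite and $o_k=-o_0$ for all $k\ge1$. This is excluded, since both blocks occur infinitely often. Therefore $Y^0_{ij}(1/2)\le0$ if and only if the last selection of $i$ is at least as recent as that of $j$. Since $\eps^{-1}\ne0$,
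\[
\eps_i^{-1}=1\quad\Leftrightarrow\quad(\forall\,j\ne i)\ \ Y^0_{ij}(1/2)\le0 .
\]
So $\eps^{-1}$ is determined. The recursion in \eqref{eq:filter} then determines the functions $Y^{-1}_{ij}$, and we iterate.
\end{proof}

For $0<\lambda\le\lambda'<2$, fix a bounded $C^2$ function $b_{\lambda,\lambda'}\colon\R\to\R$ with bounded derivative such that
\begin{equation}\label{eq:bll}
-\frac\lambda2\le b''_{\lambda,\lambda'}\le\lambda'-\lambda,\qquad b_{\lambda,\lambda'}(t)=\frac{\lambda'-\lambda}2\,t^2\quad\text{for }\abs t\le\frac1{1-\abs{1-\lambda'}} .
\end{equation}
One can take it even, with a compactly supported second derivative of integral zero. Adding it to $\lambda t^2/2$ changes the curvature to $\lambda'$ on the whole range of the filter $Y_{ij}^n(\lambda')$.

\begin{theorem}\label{thm:cell}
Let $0<\Lambda\le1$. There is a countable family $\mathcal C_\Lambda$ of cells of stiffness $\Lambda$, depending only on $m$ and $\Lambda$, with the following property. For every sampling that is not fair, some cell in $\mathcal C_\Lambda$ has $V_2(\one)\ne0$.
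\end{theorem}
\begin{proof}
Write $\xi_l=(\xi_{l,1},\xi_{l,2})$. Let $\mathcal C_\Lambda$ consist of all cells with $\varrho=\lambda/8$ and
\begin{equation}\label{eq:b}
b(\xi)=\sum_{l<K}b_{\lambda,\lambda_l}(\xi_{l,1})+\eta\sin\Big(\phi+\sum_{l<K}\omega_l\xi_{l,1}+\xi_{K,2}\Big),
\end{equation}
where $0<\lambda\le\Lambda/4\le\lambda_l\le\Lambda/2$, $\eta\ge0$, and all of $\lambda,\lambda_l,\eta,\phi,\omega_l$ are rational. When the other data are fixed, \eqref{eq:cell} holds for all small $\eta$.

\emph{Step 1: choice of the readout.} Since the sampling is not fair, there are $i\ne j$ such that
\[
\zeta^n:=\frac{2(p_j\eps_i^n-p_i\eps_j^n)}{p_i+p_j}=d^n-\frac{p_i-p_j}{p_i+p_j}\,s^n
\]
has $\EE[\zeta^0\mid\Past_{-1}]\neq0$ with positive probability. Here $s^n,d^n$ refer to $(i,j)$. Note that $\EE[\zeta^n]=0$ and $\abs{\zeta^n}\le2$. By Lemma~\ref{lem:decode} and the martingale convergence theorem, there are finitely many filters $Y_l^n=Y^n_{i_lj_l}(\lambda_l)$, $l<K$, such that $\EE[\zeta^0\mid(Y_l^0)_{l<K}]$ is not almost surely zero. The signed measure $A\mapsto\EE[\zeta^0\,1_A((Y_l^0)_{l<K})]$ is therefore nonzero, and so is its Fourier transform. By continuity we can choose rational $\omega_l,\phi$ such that
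\[
X^n:=\cos\Big(\phi+\sum_{l<K}\omega_lY_l^n\Big)\quad\text{satisfies}\quad a:=\abs{\EE[\zeta^0X^0]}>0 .
\]
We take $(i_K,j_K)=(i,j)$. By Fact~\ref{f:erg}, we can choose first $N$ and then $\lambda$ so that
\begin{equation}\label{eq:lam}
\EE\Big\lvert\frac1N\sum_{n=0}^{N-1}\zeta^n\Big\rvert+8\lambda N\le\frac a2 .
\end{equation}

\emph{Step 2: computation of the drift.} For $\eta=0$ we have $\Xi^n_{l,1}=Y_l^n$ for $l<K$, and $\Xi^n_{l,2}=0$ for all $l$. For small $\eta>0$, Lemma~\ref{lem:drift}\ref{drift:pert} shows that $\Xi^n$ changes by $O(\eta)$, uniformly. The coordinates $\Xi^n_{l,2}$ with $l<K$ remain zero. Put $W^n=\lambda\Xi^n_{K,2}$. Then
\[
D^n:=\frac{\partial q}{\partial\xi_{K,2}}(\Xi^n)=W^n+\eta X^n+O(\eta^2),\qquad W^{n+1}=W^n-\lambda s^nD^n,
\]
and $V_2(\one)=\EE[d^0D^0]$. Stationarity of $W^n$ gives $\EE[s^0D^0]=0$, so $V_2(\one)=\EE[\zeta^0D^0]$.

Since $\abs{D^n-W^n}\le\eta$, the number $W^{n+1}$ is a convex combination of $W^n$ and a number in $[-\eta,\eta]$. Hence $\abs{W^n}\le\eta$ and $\abs{W^{n+1}-W^n}\le4\lambda\eta$. By stationarity and \eqref{eq:lam},
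\[
\abs{\EE[\zeta^0W^0]}=\Big\lvert\EE\Big[\frac1N\sum_{n=0}^{N-1}\zeta^nW^n\Big]\Big\rvert\le\eta\,\EE\Big\lvert\frac1N\sum_{n=0}^{N-1}\zeta^n\Big\rvert+8\lambda N\eta\le\frac{a\eta}2 .
\]
Therefore $\abs{V_2(\one)}\ge a\eta/2-O(\eta^2)$, which is positive for small rational $\eta>0$.
\end{proof}

\subsection{The drift for some special block samplings}

When the dependence shows in correlations, one pair suffices and the drift is explicit. Consider a serial sampling and a pair $(i,j)$. Let $o_0,o_1,\ldots\in\{-1,1\}$ be the successive nonzero values of $d^n$ for $n\ge0$. Suppose that $N^{-1}\sum_{k<N}o_ko_{k+r}\to c_r$ almost surely for each $r\ge1$. Averaging along the active times and using \eqref{eq:filter} gives, for $0<\lambda<2$,
\begin{equation}\label{eq:mob}
\mu(\lambda):=\EE[s^0+\lambda d^0Y^0_{ij}(\lambda)]=(p_i+p_j)\Big(1-\lambda\sum_{r\ge1}(1-\lambda)^{r-1}c_r\Big).
\end{equation}

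\begin{proposition}\label{p:linear}
Let the sampling be serial and let $0<\lambda<\lambda'<\Lambda\le2$. Suppose that $\mu=\mu(\lambda)$ and $\mu'=\mu(\lambda')$ are positive and distinct. Then some cell of stiffness $\Lambda$ has $V_2(\one)\ne0$ and
\[
\frac{V_1(\one)}{\norm{V(\one)}}=\frac{2\sqrt{\mu\mu'}}{\mu+\mu'} .
\]
\end{proposition}
\begin{proof}
Choose an orthonormal basis $(u,u')$ of $\R^2$ with $\ip{u',\ee}^2=\mu/(\mu+\mu')$. Take $K=1$ and $b(\xi)=b_{\lambda,\lambda'}(\ip{u',\xi})$. This is a cell for small $\varrho$. The recursion \eqref{eq:xi} decouples in this basis, so
\[
\Xi^n=\ip{u,\ee}Y_{ij}^n(\lambda)u+\ip{u',\ee}Y_{ij}^n(\lambda')u',\qquad V(\one)=\mu\ip{u,\ee}u+\mu'\ip{u',\ee}u'.
\]
Thus $V_1(\one)=2\mu\mu'/(\mu+\mu')$ and $\norm{V(\one)}^2=\mu\mu'>V_1(\one)^2$.
\end{proof}

\section{Convergence analysis}\label{sec:conv}

\subsection{Convergence under fair sampling}

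The argument of \cite{SV} uses independence through the conditional selection probabilities. We repeat it in the form needed here.

\begin{theorem}\label{thm:fair}
Assume {\rm H1--H3} and {\rm S}. Suppose that the sampling is fair, that $S_*=\argmin F\neq\varnothing$, and that $\delta:=\max_i\gamma_i\nu_i<2$. Set $F_*=\min F$, $p_{\min}=\min_ip_i$, and $\norm x^2_{\mathsf W}=\sum_i\norm{x_i}^2/(\gamma_ip_i)$. Then
\begin{equation}\label{eq:fairrate}
\EE[F(x^n)]-F_*\le\frac{\sum_ip_i}{n+1}\Big(\frac{\dist^2_{\mathsf W}(x^0,S_*)}2+\frac{F(x^0)-F_*}{p_{\min}\min\{1,2-\delta\}}\Big).
\end{equation}
Moreover, $F(x^n)-F_*=o(1/n)$ in mean and almost surely, and $x^n$ converges weakly almost surely to an $S_*$-valued random variable.
\end{theorem}
\begin{proof}
Let $\bar x_i=\prox_{\gamma_ih_i}(x_i^n-\gamma_i\nabla_if(x^n))$ and
\[
G_i=h_i(x_i^n)-h_i(\bar x_i)+\ip{\nabla_if(x^n),x_i^n-\bar x_i}-\frac{\norm{\bar x_i-x_i^n}^2}{2\gamma_i}.
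\]
Strong convexity of the problem defining $\bar x_i$ gives, for all $z_i\in\HH_i$,
\begin{equation}\label{eq:three}
\frac{\norm{\bar x_i-z_i}^2-\norm{x_i^n-z_i}^2}{2\gamma_i}\le h_i(z_i)-h_i(x_i^n)+\ip{\nabla_if(x^n),z_i-x_i^n}+G_i .
\end{equation}
In particular $G_i\ge\norm{\bar x_i-x_i^n}^2/(2\gamma_i)$. Condition S then yields
\[
F(x^n)-F(x^{n+1})\ge\min\{1,2-\delta\}\sum_i\eps_i^nG_i\ge0 .
\]
By fairness, $\EE[\eps_i^n\mid\Past_{n-1}]=\pi_np_i$, and $\pi_n\sum_ip_i\ge1$ because $\eps^n\ne0$. Summing \eqref{eq:three} over $i$, we obtain for $z\in S_*$
\begin{multline*}
\EE[\norm{x^{n+1}-z}^2_{\mathsf W}\mid\Past_{n-1}]-\norm{x^n-z}^2_{\mathsf W}\le2\pi_n\Big(F_*-F(x^n)+\sum_iG_i\Big)\\
\le-\frac{2(F(x^n)-F_*)}{\sum_ip_i}+\frac{2\,\EE[F(x^n)-F(x^{n+1})\mid\Past_{n-1}]}{p_{\min}\min\{1,2-\delta\}} .
\end{multline*}
Take expectations and sum over $n$. Since $F(x^n)-F_*$ is nonincreasing, we get \eqref{eq:fairrate}. This sequence is also summable in mean and almost surely, which gives both $o(1/n)$ rates. By weak lower semicontinuity, the weak cluster points lie in $S_*$ almost surely, and Fact~\ref{f:fejer} applies in the norm $\norm\cdot_{\mathsf W}$.
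\end{proof}

\subsection{An abstract principle for switching cells}

One cell deflects the motion in one plane. To obtain divergence we use a sequence of cells, in different planes and at decreasing amplitudes, with only one of them switched on at a time. An additional real variable serves as a clock. The point of this section is that the switching is compatible with convexity.

Fix a cell, $\alpha\in\left]0,1\right[$, and $\Theta>1$. The variables are $t\in\R$ in block $1$ and, for $l\in[K]$, $x_l^+\in\GG$ in block $i_l$ and $x_l^-\in\GG$ in block $j_l$. We write
\[
y_l=x_l^+-x_l^-,\qquad y=(y_l)_{l\in[K]},\qquad z=\sum_{l=1}^K(x_l^++x_l^-).
\]
Let $\beta=\alpha/4$. For $0<t\le1$ the clock reads $N(t)=t^{-1/\beta}$. For $k\in\N$, fix a $C^2$ function $\chi_k\colon\R\to[0,1]$ supported in $\left]0,1\right[$, equal to $1$ on $[\frac1{k+3},1-\frac1{k+3}]$, and such that $\abs{\chi_k'}^2+\abs{\chi_k''}\le C(k+1)^2$. Set $\theta_k(t)=\chi_k(\log_\Theta N(t)-k)$ for $0<t\le1$, and $\theta_k(t)=0$ otherwise.

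Let $c,\iota>0$ be constants to be chosen. Define $\psi$ by $\psi(0)=0$ and $\psi'(t)=c\min\{1,t_+\}^{1+1/\beta}$. A \emph{program} is a sequence of linear isometries $U_k\colon\R^2\to\GG$ and amplitudes $0\le a_k\le\iota\Theta^{-k(1+\alpha)/2}$. Given a program and a convex $\varrho/(4K)$-smooth function $\varphi\colon\GG\to\R$, define
\begin{equation}\label{eq:f}
f=\varphi(z)+\Psi(t,y),\qquad\Psi(t,y)=\psi(t)+\frac\lambda2\norm y^2+\sum_{k:\,a_k>0}\theta_k(t)\,a_k^2\,b\Big(\frac{U_k^\top y}{a_k}\Big),
\end{equation}
where $U_k^\top$ acts on each $y_l$. Algorithm~\ref{algo} becomes
\begin{equation}\label{eq:dyn}
\begin{aligned}
t^{n+1}&=t^n-\gamma_1\eps_1^n\,\partial_t\Psi(t^n,y^n),\\
y_l^{n+1}&=y_l^n-d_l^n\nabla\varphi(z^n)-s_l^n\nabla_{y_l}\Psi(t^n,y^n),\\
z^{n+1}&=z^n-\textstyle\sum_l\big(s_l^n\nabla\varphi(z^n)+d_l^n\nabla_{y_l}\Psi(t^n,y^n)\big).
\end{aligned}
\end{equation}
We always start from $t^0=1$. We set $n_k=\min\{n\mid N(t^n)\ge\Theta^k\}$, and call the iterations $n_k\le n<n_{k+1}$ \emph{stage $k$}.

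\begin{proposition}\label{p:switch}
One can choose $c,\iota>0$, depending only on the cell, $\alpha$, and $\Theta$, so that the following hold for every program and every $\varphi$.
\begin{enumerate}[{\rm(i)}]
\item $\Psi$ is convex and $\Psi\ge\Psi(0)=0$. The function $f$ is convex and $2\Lambda$-smooth, with block constants $\Lambda$.
\end{enumerate}
Fix also a sampling and $\gamma\in[1/2,1]^m$. Then there are constants $C,T>0$ and nonnegative random variables $e_k\to0$ a.s., depending neither on the program, nor on $\varphi$, nor on $(y^0,z^0)$, with the following properties.
\begin{enumerate}[{\rm(i)},start=2]
\item\label{sw:clock} $N(t^n)$ is nondecreasing, $N(t^n)\le C(n+1)$, and $\abs{n_k-T\Theta^k}\le e_k\Theta^k$. Block $i$ is selected at least $(p_iT(\Theta-1)-e_k)\Theta^k$ times in stage $k$.
\item\label{sw:stage} Suppose that $a_k>0$ and that $U_k^\top\nabla\varphi(z^n)=a_k\ee$ throughout stage $k$. Then $\xi^n=U_k^\top y^n/a_k$ obeys \eqref{eq:xi} during that stage, with $b$ multiplied by $\theta_k(t^n)$. For $n_k\le n\le n_{k+1}$,
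\begin{equation}\label{eq:stage}
\Big\lVert\frac{U_k^\top(z^n-z^{n_k})}{a_k}+(n-n_k)V(\gamma)\Big\rVert\le e_k\Theta^k\,(1+\norm{\xi^{n_k}}_\infty).
\end{equation}
\end{enumerate}
\end{proposition}
\begin{proof}
(i): Take $c=\varrho/(2+1/\beta)$, and note that $c\le1/3$. Let $0<t<1$, $N=N(t)$, and $\Theta^k\le N<\Theta^{k+1}$. Only the $k$-th term of the sum in \eqref{eq:f} can be nonzero near $t$. Since $t^{-2}=N^{2\beta}$ and $a_k^2\le C\iota^2N^{-1-4\beta}$,
\begin{equation}\label{eq:small}
a_k^2\big(\abs{\theta_k'}^2+\abs{\theta_k''}+\abs{\theta_k'}/t\big)\le C\iota^2(k+1)^2N^{-1-2\beta}\le C\iota^2N^{-1-\beta}.
\end{equation}
On the other hand, $\psi'(t)=ct/N$ and $\psi''(t)=c(1+1/\beta)/N$. Recall that $b$ and $\nabla b$ are bounded. For $\iota$ small enough we therefore have
\begin{gather}
\frac cN\le\partial^2_{tt}\Psi\le\varrho,\qquad\norm{\partial_t\nabla_y\Psi}^2\le\min\Big\{\frac{c\varrho}N,\frac{\varrho^2}4\Big\},\qquad\varrho\,\Id\preceq\nabla^2_{yy}\Psi\preceq(\Lambda-\varrho)\Id,\label{eq:hess}\\
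\partial_t\Psi=\frac{ct}N(1+r),\qquad\abs r\le\tfrac12N^{-\beta}.\label{eq:dt}
\end{gather}
By \eqref{eq:hess}, $0\preceq\nabla^2\Psi\preceq(\Lambda-\varrho/2)\Id$ for $0<t<1$. The same bounds hold for $t<0$ and $t>1$, where the sum vanishes. As $t\downarrow0$, the sum is $o(t)$ and its gradient tends to zero, uniformly in $y$. So $\Psi$ is $C^1$. Restricting it to lines shows that it is convex and $(\Lambda-\varrho/2)$-smooth. Its value and gradient vanish at $0$.

The map $x\mapsto(t,y)$ has norm at most $\sqrt2$, and at most $1$ on a single block because $i_l\neq j_l$. The map $x\mapsto z$ has norm $\sqrt{2K}$, so $x\mapsto\varphi(z)$ is $(\varrho/2)$-smooth. This gives the constants for $f$.

(ii): By \eqref{eq:dt}, $t^n$ is positive and nonincreasing. Write $N_n=N(t^n)$. If $\eps_1^n=1$, then
\[
N_{n+1}=N_n\Big(1-\frac{\gamma_1c(1+r_n)}{N_n}\Big)^{-1/\beta}=N_n+\frac{\gamma_1c}\beta+O(N_n^{-\beta}),\qquad N_{n+1}\ge N_n+\frac{\gamma_1c}{2\beta}.
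\]
With $M_n=\sum_{0\le k<n}\eps_1^k$, it follows that
\[
\Big\lvert N_n-\frac{\gamma_1c}\beta M_n\Big\rvert\le C(1+M_n^{1-\beta}),
\]
where $C$ does not depend on the program, on $\varphi$, or on $(y^0,z^0)$. Set $T=\beta/(\gamma_1cp_1)$. By Fact~\ref{f:erg}, $N_n$ lies between two sequences that are functions of the sampling alone and are almost surely equivalent to $n/T$. This gives the estimate on $n_k$, and Fact~\ref{f:erg} gives the number of selections. It also shows that $\theta_k(t^n)=1$ on an interval that contains all but $o(\Theta^k)$ iterations of stage $k$, with the same uniformity.

(iii): Apply $U_k^\top/a_k$ to the last two lines of \eqref{eq:dyn}. The result is \eqref{eq:xi}--\eqref{eq:vel} with $b$ multiplied by $\theta_k(t^n)$. By \eqref{eq:ball}, $\norm{\xi^n}_\infty\le\max\{R,\norm{\xi^{n_k}}_\infty\}$ during the stage. On the interval just described we use Lemma~\ref{lem:drift}\ref{drift:avg}. Each of the remaining $o(\Theta^k)$ steps contributes at most $C(1+\norm{\xi^{n_k}}_\infty)$. Enlarging $e_k$ gives \eqref{eq:stage}.
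\end{proof}

The function $\varphi$ will be a smoothed weighted sum of positive parts. Let $R_0=4K/\varrho$, and define $H$ by $H(0)=0$ and $H'(t)=\min\{1,t_+/R_0\}$. For $g\in\GG$ with nonnegative coordinates $g_k$, set
\begin{equation}\label{eq:phi}
\varphi_g(z)=\sum_{k:\,g_k>0}g_k^2\,H\Big(\frac{\ip{z,\uu_k}}{g_k}\Big).
\end{equation}
This is a $\varrho/(4K)$-smooth test function. Its $k$-th partial derivative lies in $[0,g_k]$, and equals $g_k$ whenever $\ip{z,\uu_k}\ge R_0g_k$.

\subsection{Divergence under convexity}

In the next construction, the gradient in stage $k$ drives the $k$-th coordinate of $z$ down, while the cell pushes the later coordinates up. The sideways motion may be small in norm. However, it is spread over so many coordinates that each of them receives more than its predecessor had.

Given $\alpha\in\left]0,1\right[$ and $\Theta>1$, set
\begin{equation}\label{eq:st}
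\sigma=\Theta^{-(1+\alpha)/2},\qquad\tau=\Theta^{-(1-\alpha)/2}.
\end{equation}
Then $\sigma<\tau<1$ and $\sigma\tau=1/\Theta$. Moreover $(\tau-\sigma)/(1-\sigma\tau)\to\alpha$ as $\Theta\downarrow1$.

\begin{proposition}\label{p:relay}
Fix a cell of stiffness $\Lambda$, $\alpha\in\left]0,1\right[$, $\Theta>1$, and a sign $o\in\{-1,1\}$. There are a $2\Lambda$-smooth test function $f$ with block constants $\Lambda$ and starting points $(x^{0,r})_{r\in\N}$, depending only on these data, with the following property. Suppose that the sampling and $\gamma\in[1/2,1]^m$ satisfy
\begin{equation}\label{eq:angle}
o\,V_2(\gamma)>0,\qquad\frac{V_1(\gamma)}{\norm{V(\gamma)}}<\frac{\tau-\sigma}{1-\sigma\tau}.
\end{equation}
Then there are $C>0$ and events $\Omega_r$ with $\PP(\Omega_r)\to1$ such that, on $\Omega_r$, the iterates started at $x^{0,r}$ satisfy
\begin{equation}\label{eq:lower}
(\forall\,n\ge1)\qquad f(x^n)\ge\frac{n^{-\alpha}}C,\qquad\norm{x^n}\ge\frac{n^{(1-\alpha)/2}}C .
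\end{equation}
\end{proposition}
\begin{proof}
\emph{Step 1: the program.} Define
\[
\vv_k=\sum_{j\ge0}\sigma^j\uu_{k+j},\qquad\ww_k=\sum_{j\ge0}\tau^j\uu_{k+j},\qquad\GG_k=\operatorname{span}\{\vv_k,\ww_k\}.
\]
Let $P_k$ be the projection onto the coordinates of index at least $k$. Then $P_{k+1}\vv_k=\sigma\vv_{k+1}$ and $P_{k+1}\ww_k=\tau\ww_{k+1}$, so $P_{k+1}\GG_k=\GG_{k+1}$. Let $U_k$ map $\ee$ to $\vv_k/\norm{\vv_k}$, and map $(0,o)$ to the unit vector of $\GG_k$ that is orthogonal to $\vv_k$ and has negative inner product with $\ww_k$. Set
\[
a_k=\iota\sigma^k,\qquad g=\iota\vv_0/\norm{\vv_0}.
\]
Then $g_k=g_0\sigma^k$ and $P_kg=g_k\vv_k=a_kU_k\ee$. Let $f$ be given by \eqref{eq:f} with $\varphi=\varphi_g$. Let $x^{0,r}$ have $t=1$, $x_1^+=x_1^-=rg_0\ww_0/2$, and all other variables zero. Thus $y^0=0$ and $z^0=rg_0\ww_0$.

By the first condition in \eqref{eq:angle}, we can write
\[
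a_kU_kV(\gamma)=g_k(B_*\vv_k-A_*\ww_k),\qquad A_*>0,
\]
with $A_*,B_*$ independent of $k$. The angle between $\vv_k$ and $\ww_k$ is acute, with sine $(\tau-\sigma)/(1-\sigma\tau)$. The vectors $U_kV(\gamma)$ and $\ww_k$ lie on opposite sides of the line $\R\vv_k$. Hence the second condition in \eqref{eq:angle} gives $\ip{U_kV(\gamma),\ww_k}<0$. Since $\ip{\vv_k,\ww_k}=1/(1-\sigma\tau)$ and $\norm{\ww_k}^2=1/(1-\tau^2)$, this means
\begin{equation}\label{eq:gain}
\bar A:=A_*\,\frac{1-\sigma\tau}{1-\tau^2}>B_* .
\end{equation}

\emph{Step 2: an auxiliary trajectory.} Let $(\tilde t^n,\tilde y^n,\tilde z^n)$ solve \eqref{eq:dyn} with the linear function $\varphi=\ip{g,\cdot}$, starting from $(1,0,0)$. In this step the stages refer to this trajectory. The hypothesis of Proposition~\ref{p:switch}\ref{sw:stage} holds in every stage. During stage $k$ we have $P_kg\in\GG_k$ and $\nabla_{y_l}\Psi-\lambda\tilde y_l^n\in\GG_k$. By induction, $P_k\tilde y_l^n$ and $P_k\tilde z^n$ belong to $\GG_k$ for $n_k\le n\le n_{k+1}$.

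Let $R_k=\max_l\norm{P_k\tilde y_l^{n_k}}/a_k$ for $k\ge1$. This is the quantity $\norm{\xi^{n_k}}_\infty$ in \eqref{eq:stage}. Let $m_k$ be the least number of selections of a block in stage $k$. By \eqref{eq:ball},
\[
R_{k+1}\le\sigma^{-1}\big(R+(1-\varrho/2)^{m_k}R_k\big).
\]
Since $m_k\to+\infty$, the sequence $(R_k)_{k\ge1}$ is almost surely bounded.

For $n_k\le n\le n_{k+1}$ write
\[
P_k\tilde z^n=g_k\big(A_{k,n}\ww_k-B_n\vv_k\big).
\]
At $n=n_{k+1}$ the two definitions of $B_n$ agree, and $A_{k+1,n}=(\tau/\sigma)A_{k,n}$. By \eqref{eq:stage}, almost surely and uniformly over each stage,
\begin{equation}\label{eq:AB}
A_{k,n}=A_{k,n_k}+A_*(n-n_k)+o(\Theta^k),\qquad B_n=B_{n_k}+B_*(n-n_k)+o(\Theta^k).
\end{equation}
Since $n_k\sim T\Theta^k$, summing the second relation gives $B_n=B_*n+o(n)$. The first one shows that $X_k=A_{k,n_{k+1}}/(T\Theta^{k+1})$ satisfies
\[
X_k=\tau^2X_{k-1}+A_*(1-\sigma\tau)+o(1).
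\]
Hence $X_k\to\bar A$. So $A_{k,n}/n$ tends to $\bar A$ along the ends of the stages, and to $(\tau/\sigma)\bar A>\bar A$ along their beginnings. By \eqref{eq:AB}, $A_{k,n}\ge\bar An-o(n)$ in between. Set $\kappa=(\bar A-B_*)/2$, which is positive by \eqref{eq:gain}. There is then an almost surely finite random variable $M$ such that, for all $k$ and all $n$ in stage $k$,
\begin{equation}\label{eq:margin}
A_{k,n}\ge-M,\qquad A_{k,n}-B_n\ge\kappa n-M .
\end{equation}

\emph{Step 3: the actual trajectory.} Let $\Omega_r=\{M+R_0\le r\}$, with $R_0$ as in \eqref{eq:phi}. On this event, for $n$ in stage $k$ and $j\ge0$,
\begin{equation}\label{eq:linzone}
\frac{\ip{z^0+\tilde z^n,\uu_{k+j}}}{g_{k+j}}=\Big(A_{k,n}+r\frac{\tau^k}{\sigma^k}\Big)\frac{\tau^j}{\sigma^j}-B_n\ge A_{k,n}+r-B_n\ge R_0+\kappa n .
\end{equation}
Therefore $P_k\nabla\varphi_g(z^0+\tilde z^n)=P_kg$. In stage $k$, the update of $(t,P_ky,P_kz)$ depends only on these variables, because $\varphi_g$ is separable and $P_kU_k=U_k$. By induction on $n$, the iterates started at $x^{0,r}$ satisfy in stage $k$
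\[
t^n=\tilde t^n,\qquad P_ky^n=P_k\tilde y^n,\qquad P_kz^n=P_k(z^0+\tilde z^n).
\]
Now use \eqref{eq:linzone} with $j=0$, together with $\Psi\ge0$ and $H(t)\ge t-R_0$. We get
\[
f(x^n)\ge\kappa\,g_k^2\,n,\qquad\sqrt{2K}\,\norm{x^n}\ge\kappa\,g_k\,n .
\]
Finally, $\Theta^k\le N(t^n)\le C(n+1)$ gives $g_k\ge n^{-(1+\alpha)/2}/C$ for $n\ge1$, and \eqref{eq:lower} follows.
\end{proof}

The function in Proposition~\ref{p:relay} does not depend on the sampling or on the stepsizes. These enter only through the open condition \eqref{eq:angle}. This is why one function can serve in all cases.

\begin{theorem}\label{thm:main}
Let $\HH_i=\ell^2$ for every $i\in[m]$. There exist a convex $1$-smooth function $f\colon\HH\to\R$ with $\min f=f(0)=0$ and a point $x^0\in\HH$ with the following property. For every sampling that satisfies {\rm H3} and is not fair, and for every $\gamma\in\R^m_{++}$, there is $\alpha\in\left]0,1\right[$ such that Algorithm~\ref{algo}, with $h=0$, satisfies
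\begin{equation}\label{eq:div}
n^\alpha f(x^n)\to+\infty\quad\text{and}\quad n^{-(1-\alpha)/2}\norm{x^n}\to+\infty\qquad\text{a.s.}
\end{equation}
In particular, $n^\alpha\,\EE[f(x^n)]\to+\infty$.
\end{theorem}
\begin{proof}
Consider all choices of a rational $\Lambda\in\left]0,1\right]$, a cell in $\mathcal C_\Lambda$, rationals $\alpha'\in\left]0,1\right[$ and $\Theta>1$, a sign $o$, an index $r$, and a rational vector $\gamma'$ with $\min_i\gamma_i'\ge2\Lambda$. For each choice, take the function and the $r$-th starting point of Proposition~\ref{p:relay}, and rescale them by $\gamma'$ as in Remark~\ref{rmk:ops}\ref{ops:scale}. This gives countably many $1$-smooth test functions. Let $(f,x^0)$ be their direct sum.

Now fix a sampling that is not fair, and fix $\gamma$. Choose $\Lambda\le\min_i\gamma_i/2$. By Theorem~\ref{thm:cell}, some cell in $\mathcal C_\Lambda$ has $V_2(\one)\ne0$. Let $o$ be the sign of $V_2(\one)$. Choose $\alpha'>V_1(\one)/\norm{V(\one)}$, and then $\Theta$ so close to $1$ that \eqref{eq:angle} holds at $\one$. By Lemma~\ref{lem:drift}\ref{drift:cont}, it holds on $[1-\eta,1]^m$ for some $\eta\in\left]0,1/2\right]$. Choose a rational $\gamma'$ with $\gamma_i/\gamma_i'\in[1-\eta,1]$ for all $i$.

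For these data, almost every outcome belongs to some $\Omega_r$. The corresponding component of the iterate then satisfies \eqref{eq:lower} with exponent $\alpha'$, up to a constant factor. All summands of $f$ are nonnegative, so \eqref{eq:div} holds for every $\alpha\in\left]\alpha',1\right[$. The last assertion follows from Fatou's lemma.
\end{proof}

Combining Theorems~\ref{thm:fair} and~\ref{thm:main} with Remark~\ref{rmk:sampling} gives the characterization.

\begin{corollary}\label{cor:char}
For a sampling satisfying {\rm H3}, the following are equivalent.
\begin{enumerate}[{\rm(a)}]
\item The sampling is fair.
\item For every solvable problem satisfying {\rm H1}, {\rm H2}, and {\rm S}, and all $\gamma_i<2/\nu_i$, the iterates converge weakly almost surely to a solution and $\EE[F(x^n)]-\min F=o(1/n)$.
\item For the problem in Theorem~\ref{thm:main} and some $\gamma\in\R^m_{++}$, the iterates have a bounded subsequence with positive probability.
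\item For the problem in Theorem~\ref{thm:main} and some $\gamma\in\R^m_{++}$, $\EE[f(x^n)]=O(1/n)$.
\end{enumerate}
For a serial sampling, they hold if and only if the $\eps^n$ are independent.
\end{corollary}

The next result keeps track of the exponent and gives a finite dimensional version.

\begin{corollary}\label{cor:quant}
Fix a sampling and a cell of stiffness $\Lambda$ with $V_2(\one)\ne0$. Let $L_i>0$, $\gamma_i=\Lambda/L_i$, and $\max\{0,V_1(\one)/\norm{V(\one)}\}<\alpha<1$. Then the following hold.
\begin{enumerate}[{\rm(i)}]
\item There are a test function with block constants $L_i$ and a starting point for which \eqref{eq:div} holds.
\item There is $C>0$ with the following property. For each $n\ge1$ there are a test function with block constants $L_i$, on a space of dimension at most $C\log(n+1)$, and a starting point with $\norm{x^0}\le1$ and $f(x^0)\le1$, such that $\EE[f(x^n)]\ge n^{-\alpha}/C$.
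\end{enumerate}
\end{corollary}
\begin{proof}
By rescaling we may take $\gamma=\one$ and $L_i=\Lambda$. For (i), apply Proposition~\ref{p:relay} with a slightly smaller exponent and with $\Theta$ close to $1$, and take the direct sum over $r$.

For (ii), apply it with exponent $\alpha$ and fix $r$ with $\PP(\Omega_r)\ge1/2$. The first $n$ iterations belong to stages $k\le J$, for a deterministic $J=O(\log(n+1))$. The proof of the proposition shows that, on $\Omega_r$, every $\GG$-valued component of the gradients and iterates up to time $n$ lies in $\operatorname{span}\{\uu_0,\dots,\uu_{J-1},\vv_J,\ww_J\}$. Restricting each $x_l^\pm$ to this subspace therefore does not change these iterates. Finally, replace $f$ by $\omega^2f(\cdot/\omega)$ and $x^0$ by $\omega x^0$, with a small $\omega$ independent of $n$.
\end{proof}

\subsection{Failure of convergence under coercivity}

Bounded sublevel sets prevent a descent method from escaping to infinity. They do not restore convergence of the iterates.

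\begin{theorem}\label{thm:coercive}
Let $\HH_i=\ell^2$ for every $i\in[m]$. Fix a sampling that is not fair, $\gamma\in\R^m_{++}$, and $L>0$. There are a coercive, convex, $L$-smooth function and a starting point for which the iterates of Algorithm~\ref{algo} almost surely do not converge weakly.
\end{theorem}
\begin{proof}
By rescaling we may take $\gamma=\one$. Let $\Lambda=\min\{1,L/3\}$, and choose a cell in $\mathcal C_\Lambda$ with $V_2=V_2(\one)\ne0$. Apply Proposition~\ref{p:switch} with $\alpha=1/2$ and $\Theta=2$. The variables $e_k$ do not depend on the program. By the Borel--Cantelli lemma we can choose integers $(k_j)_{j\ge1}$, with $k_1\ge1$ and $k_{j+1}\ge k_j+2$, such that
\begin{equation}\label{eq:sparse}
\sum_j(e_{k_j}+e_{k_j+1})<+\infty\quad\text{a.s.}
\end{equation}
Choose signs $o_j$ such that the partial sums of $\sum_jo_j/j$ are bounded and do not converge. Set $g_0=0$ and, for $j\ge1$,
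\[
a_{k_j}=g_j=\iota2^{-k_j}/j,\qquad U_{k_j}\ee=\uu_j,\qquad U_{k_j}(0,1)=o_j\uu_0 .
\]
All other amplitudes are zero. Let $f$ be given by \eqref{eq:f} with $\varphi=\varphi_g$.

Suppose that $y^0=0$. By \eqref{eq:ball}, $\abs{\ip{y_l^n,\uu_j}}\le Rg_j$ for $j\ge1$, and $\abs{\ip{y_l^n,\uu_0}}\le R\iota$. So there is $C_1$, depending only on the cell, such that for $j\geq1$ the $j$-th coordinates of $z$ and of each $x_l^\pm$ move by at most $C_1g_j$ per step. We start from $t^0=1$ and
\[
x_1^+=x_1^-=\frac{z^0}2,\qquad z^0=(R_0+3TC_1)\sum_{j\ge1}\frac\iota j\,\uu_j\in\GG,
\]
with the other variables zero.

The following statements hold almost surely for all large $j$. We have $n_{k_j+1}\le3T2^{k_j}$, so $\ip{z^n,\uu_j}\ge R_0g_j$ until the end of stage $k_j$. Thus Proposition~\ref{p:switch}\ref{sw:stage} applies in that stage. Stage $k_j-1$ has zero amplitude and activates each pair at least $2^{k_j}/C$ times. Each such activation multiplies $\abs{\ip{y_l^n,\uu_0}}$ by at most $1-\varrho/2$. Hence $\abs{\ip{y_l^n,\uu_0}}\le g_j$ at $n=n_{k_j}$, and $\norm{\xi^n}_\infty\le R+1$ for $n_{k_j}\le n\le n_{k_j+1}$. By \eqref{eq:stage}, $\ip{z^n,\uu_0}$ varies by $O(1/j)$ during stage $k_j$, and its total increment over that stage is
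\[
-\iota TV_2\,\frac{o_j}j+O(e_{k_j}+e_{k_j+1}).
\]
Between stages $k_j$ and $k_{j+1}$, its total variation is $O(g_j)$, because $\ip{y_l^n,\uu_0}$ decays geometrically along the active times of pair $l$. By \eqref{eq:sparse}, $\ip{z^n,\uu_0}$ is almost surely bounded and not convergent.

It remains to make the function coercive. The function \eqref{eq:b} does not depend on $\xi_{l,2}$ for $l<K$. So the $0$-th coordinates of $x_l^\pm$ stay zero for $l<K$, and those of $x_K^\pm$ are bounded. For integers $r\ge1$, consider the bounded convex sets
\[
\mathsf B_r=\Big\{x\ \Big\vert\ \abs t\le r,\ \ \abs{\ip{x_l^\pm,\uu_j}}\le\frac r{j+1}\ \text{ for all }l\in[K],\ j\in\N\Big\}
\]
and the $3\Lambda$-smooth test functions $f_r=f+\frac\Lambda2\dist^2(\cdot,\mathsf B_r)$. Almost surely there is $r$ such that the trajectory above respects the constraints on $t$ and on the $0$-th coordinates forever, and those on the $j$-th coordinates until the end of stage $k_j$. The added term is separable, and after stage $k_j$ the $j$-th coordinates no longer influence the others. For this $r$, the sequence $\ip{z^n,\uu_0}$ is therefore the same for $f_r$ as for $f$.

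Take the direct sum of the $f_r$ with weights $\omega_r=2^{-r}$. It is bounded below by $\Lambda/2$ times the squared distance to the bounded set $\prod_r\omega_r\mathsf B_r$, so it is coercive. Almost surely, some continuous linear functional of its iterates does not converge.
\end{proof}

\section{Applications}\label{sec:app}

We now compute the exponents for serial samplings with the usual stepsizes $\gamma_i=\delta/L_i$, $0<\delta<2$. We use Proposition~\ref{p:linear} with $\Lambda=\delta$, letting $\lambda\downarrow0$ and $\lambda'\uparrow\delta$. Suppose that the limits of $\mu(\lambda)$ and $\mu(\lambda')$ are positive, with ratio $\kappa\ne1$. Then both conclusions of Corollary~\ref{cor:quant} hold whenever
\begin{equation}\label{eq:exp}
\frac{2\sqrt\kappa}{1+\kappa}<\alpha<1 .
\end{equation}
On the same problems and with the same stepsizes, independent sampling satisfies \eqref{eq:fairrate}. One can make $L_i$ the exact block Lipschitz constant by adding to block $i$ a separate coordinate of curvature $L_i$ that starts at zero.

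\subsection{Random reshuffling}

Here each group of $m$ iterations visits all blocks in an independent, uniformly random order. For any pair of blocks, the signs in \eqref{eq:mob} come in independent groups $(1,-1)$ or $(-1,1)$, with equal probabilities. Hence $c_1=-1/2$ and $c_r=0$ for $r\ge2$. This gives
\[
\mu(\lambda)=\frac2m\Big(1+\frac\lambda2\Big),\qquad\kappa=1+\frac\delta2,
\]
whatever the number of blocks. For $\delta=1$, the threshold in \eqref{eq:exp} is $2\sqrt6/5<0.98$.

Thus, for every $m\ge2$, reshuffled block-coordinate descent with stepsizes $1/L_i$ can satisfy
\[
n^{0.98}\big(f(x^n)-\min f\big)\to+\infty\quad\text{and}\quad n^{-0.01}\norm{x^n}\to+\infty\qquad\text{a.s.}
\]
on a smooth convex function with a minimizer. By Corollary~\ref{cor:quant}(ii), it admits no $O(1/n)$ bound in terms of the initial distance and gap that is uniform in the dimension of the blocks. This is so even if the constant may depend arbitrarily on $m$ and polynomially on the dimension.

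\subsection{Markov chain sampling}

Let the selected block follow an irreducible Markov chain on $[m]$, as in \cite{Sun20}. Unless all rows of the transition matrix are equal, the sampling is not fair, and Theorems~\ref{thm:main} and~\ref{thm:coercive} apply.

Suppose that $p_i=p_j$ for two blocks. Observed only on $\{i,j\}$, the chain is a symmetric two-state chain. Let $(1-\rho)/2$ be its switching probability, and assume $0<\rho<1$. Then $c_r=\rho^r$, and \eqref{eq:mob} gives
\[
\mu(\lambda)=(p_i+p_j)\,\frac{1-\rho}{1-\rho+\lambda\rho},\qquad\kappa=1+\frac{\delta\rho}{1-\rho}.
\]
For $\delta=1$, the threshold in \eqref{eq:exp} is $2\sqrt{1-\rho}/(2-\rho)$. It tends to zero as $\rho\uparrow1$, so slow mixing can make the exponent arbitrarily small.

\begin{example}[Lazy uniform sampling]
Keep the current block with probability $\rho$, and otherwise draw a block uniformly. The parameter of the two-state chain is then $\rho$, for every $m$. With $\rho=0.99$ and $\delta=1$, the worst-case rate is no better than $n^{-1/5}$.
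\end{example}

\begin{example}[A token on a ring]
Let the selected block perform a simple random walk on a cycle with an even number $m\ge6$ of nodes, and take $i,j$ opposite to each other. By the gambler's ruin formula the switching probability is $2/m$, so $\rho=1-4/m$. For $\delta=1$ we get $\kappa=m/4$, and the threshold is $4\sqrt m/(m+4)$. With one hundred nodes, the worst-case rate is no better than $n^{-0.39}$.
\end{example}

\begin{remark}
The numbers in \eqref{eq:exp} bound the best possible exponent from above, and we do not claim that they are sharp. The characterization concerns stationary ergodic samplings and constant stepsizes. It does not address diminishing stepsizes, or the limit $n\to+\infty$ in a fixed finite dimension.
\end{remark}

\end{document}
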